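# Landmark Tree Method: Which Graphs Reward Adaptive Eigenvector Estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvector centrality of an $n$-vertex graph with a spectral gap of order $n$ can be estimated to error $\epsilon$ from about $n\epsilon^{-2}$ entries of its adjacency matrix, and on worst-case graphs adaptive sampling does no better. We ask on which graphs this rate can be beaten, and on which graphs adaptivity helps. We classify all graph classes closed under vertex deletion. As $n\to\infty$, the optimal number of adaptive queries per vertex is $\Theta(\epsilon^{-2})$, or is $\Theta(\epsilon^{-1})$, or lies between $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ and $\exp(O(\sqrt{\log(1/\epsilon)}))$, or is bounded. Combinatorial conditions decide which case holds, and both ends of the third range are attained. In the first two cases adaptivity saves at most a constant factor. In the third, every non-adaptive algorithm needs $\Omega(\epsilon^{-1})$ queries per vertex. One algorithm, the Landmark Tree Method (LTM), gives all the upper bounds. For graphs of VC dimension at most $d$, we show that the optimal cost per vertex is $\Theta(\min\{\sqrt d/\epsilon,\epsilon^{-2}\})$.

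**Keywords:** Adaptive sampling, Eigenvector centrality, Hereditary graph classes, VC dimension

## 1. Introduction

The eigenvector centrality of a network is the top eigenvector $\boldsymbol u_1$ of its adjacency matrix $A$. When each entry of $A$ costs an experiment, one would like to estimate $\boldsymbol u_1$ from few entries. Shin, Zhao and Shomorony (2023) introduced the Adaptive Power Method for this task. If the spectral gap is of order $n$, it reaches error $\epsilon$ with $O(n\epsilon^{-2}\log^2(n/\epsilon))$ entries. In their experiments it is much more accurate than uniform sampling, although their bound for uniform sampling is no worse. Later work showed that $\Omega(n\epsilon^{-2})$ entries are needed in the worst case, even adaptively (Bhattacharjee et al., 2026; Menand and Waingarten, 2026).

Those lower bounds use matrices with independent random entries. A network generated by proximity or by a ranking looks very different. This suggests two questions: (1) On which classes of graphs can the rate $\epsilon^{-2}$ be beaten? (2) On which classes does adaptive sampling beat every non-adaptive design? We study both for *hereditary* classes, meaning those closed under vertex deletion.

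Our algorithm, the Landmark Tree Method (LTM), is shown as Algorithm 1. It reads a random induced subgraph whose size does not depend on $n$. On this subgraph it fits a shallow decision tree that predicts the centrality of a vertex from its adjacency to a few *landmark* vertices. It then sends every vertex down the tree. The following statement summarizes the outcome, and Theorem 2 is the formal version.

**Theorem 1 (Informal)** *Every hereditary class has one of four types. For large graphs in the class with a spectral gap of order $n$, the optimal numbers of queries per vertex are as follows.*

| Type | Example | Adaptive | Non-adaptive |
|---|---|---|---|
| I | bipartite graphs | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| II | unit disk graphs | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ |
| III | unit interval graphs | $\Omega\big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)$ and $e^{O(\sqrt{\log(1/\epsilon)})}$ | $\Theta(\epsilon^{-1})$ |
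| IV | complete bipartite graphs | $O(1)$ | $O(\epsilon^{-1})$ |

---

**Algorithm 1** LANDMARK TREE METHOD (LTM)

**Input:** Entry access to $A$, gap bound $\gamma$, accuracy $\epsilon$, depth $m$, leaf bound $M$, sample size $s$

**Output:** Estimate $\boldsymbol x\in\mathbb R^n$ of $\boldsymbol u_1$

1. Draw $v_1,\dots,v_s\in[n]$ independently and uniformly, and read $A'=(A_{v_av_b})_{a,b\in[s]}$.
2. Compute a nonnegative top eigenvector $\psi'$ of $A'$ with $\frac1s\sum_a\psi'(a)^2=1$.
3. Consider the decision trees with depth at most $m$, at most $M$ leaves, landmarks in $[s]$, and leaf values in $\Gamma=\epsilon\mathbb Z\cap[0,2/\gamma]$. Let $\hat\tau$ be one that predicts $\psi'$ from the rows of $A'$ with least squared error.
4. For each $i\in[n]$, run $\hat\tau$ on row $i$, reading $A_{iv_b}$ at landmark $b$. Set $x_i=\hat\tau(i)/\sqrt n$.

*Non-adaptive variant:* Draw $b_1,\dots,b_m\in[s]$ independently and uniformly in advance. Allow only these landmarks, and read the corresponding columns of $A$ in full.

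---

In particular, no hereditary class has adaptive rate $\epsilon^{-3/2}$, $\epsilon^{-1/2}$ or $\log\log(1/\epsilon)$. Outside the degenerate Type IV, adaptivity either saves only a constant factor or makes the error decay faster than every power of the budget per vertex. Geometric graphs on a line are of the second kind, and geometric graphs in the plane are of the first.

**Brief summary of related work:** For matrices with bounded entries, the known bounds are $\tilde\Theta(n\epsilon^{-2})$ in general and $\tilde O(n\epsilon^{-1})$ for positive semidefinite matrices (Bhattacharjee et al., 2026). Adjacency matrices are indefinite, so the second bound does not cover them. We know of no earlier eigenvector bound below $n\epsilon^{-2}$ for the classes in Types II and III, and of no earlier classification. Section 5 gives details and credits the tools we use.

**Notation:** For a symmetric matrix or operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put $\mathrm{gap}=\lambda_1-\max(\lambda_2,0)$. A simple graph *has gap $\gamma$* if $\mathrm{gap}(A/n)\ge\gamma$. This is weaker than the corresponding condition on singular values, and it allows bipartite graphs. We take $\boldsymbol u_1$ nonnegative with $\|\boldsymbol u_1\|=1$, and we assume $\epsilon\le1/2$.

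For $f:[s]\to\mathbb R$, let $\|f\|_s^2=\frac1s\sum_af(a)^2$. Let $H$ be a symmetric binary matrix of order $s$ with a simple top eigenvalue $\rho s>0$. Its *centrality* is the nonnegative top eigenvector $\psi$ with $\|\psi\|_s=1$. Thus

$$\rho\,\psi(a)=\frac1s\sum_bH_{ab}\psi(b),\qquad 0\le\psi\le1/\rho. \tag{1}$$

The VC dimension of a binary matrix is that of its set of rows, and the VC dimension of a graph is that of $A$. Unless stated otherwise, implied constants may depend on $\gamma$ and on the class.

**Outline:** Section 2 states the classification and derives it from four lemmas. Section 3 determines the dependence on the VC dimension. Section 4 treats specific classes and shows that the range in Type III cannot be narrowed. Sections 5 and 6 discuss related work and open questions. The remaining proofs are in the appendices.

## 2. Landmark Tree Method

**Query complexity:** Fix a hereditary class $\mathcal C$ and $\gamma>0$. Consider randomized algorithms that, on every $n$-vertex graph in $\mathcal C$ with gap $\gamma$, return $\boldsymbol x$ with $\|\boldsymbol x-\boldsymbol u_1\|\le\epsilon$ with probability at least $2/3$. Let $B_n(\epsilon)$ be the least query budget of such an algorithm, and put

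$$q(\epsilon)=\limsup_{n\to\infty}B_n(\epsilon)/n.$$

Define $q^{\rm na}(\epsilon)\ge q(\epsilon)$ in the same way for algorithms that choose all queries before seeing any answer. The error measure $\|\boldsymbol u_1-\langle\boldsymbol u_1,\boldsymbol x\rangle\boldsymbol x\|$ for unit vectors, used by Shin et al. (2023), gives the same problem up to a factor $\sqrt2$ in $\epsilon$. In one direction we normalize the output, and in the other we take its entrywise absolute value.

**Templates:** Structure carried by a vanishing fraction of the vertices does not affect $q$, so we describe a class by the structures that can occur in bulk. Let $H$ be a symmetric binary matrix, with ones allowed on the diagonal. Given a map $\xi$ from $[n]$ to the indices of $H$, the *blow-up* $H[\xi]$ is the graph in which $i\ne j$ are adjacent when $H_{\xi_i\xi_j}=1$. We call $H$ a *template* of $\mathcal C$ if all its blow-ups lie in $\mathcal C$.

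Deleting or duplicating an index of a template gives a template. A template is *connected* if the graph given by its off-diagonal entries is connected. Every template is an off-diagonal block of its own two-fold blow-up, so its VC dimension is at most that of the class.

**The four types:** We say that $H$ *contains* a matrix $P$ if $P_{ij}=H_{r_ic_j}$ for some indices $r_i,c_j$. The *fan* $F_k$ is the identity matrix $I_k$ with an all-ones row added. The *co-matching* $\bar I_k$ is $I_k$ with zeros and ones exchanged. The class $\mathcal C$ has

- **Type I** if its VC dimension is unbounded;
- **Type II** if its VC dimension is bounded and, for every $k$, some template contains $F_k$ or $\bar I_k$;
- **Type III** if for some $k$ no template contains $F_k$ or $\bar I_k$, but connected templates can have arbitrarily many distinct rows;
- **Type IV** if connected templates have a bounded number of distinct rows.

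These cases are exhaustive. A hereditary class of unbounded VC dimension contains all bipartite graphs, all co-bipartite graphs or all split graphs (Bousquet et al., 2015, Theorem 3.3). That theorem is stated for closed neighborhoods, which does not affect unboundedness. Hence the templates of a Type I class contain every fan. For $k\ge3$, a copy of $F_k$ or $\bar I_k$ lies in a connected template with at least $k$ distinct rows. So the cases are also exclusive.

**Theorem 2** *There is an absolute constant $\gamma_0>0$ such that, for every hereditary class and every $\gamma\in(0,\gamma_0]$, the following holds as $\epsilon\to0$.*

1. *In Type I, $q(\epsilon)$ and $q^{\rm na}(\epsilon)$ are $\Theta(\epsilon^{-2})$.*
2. *In Type II, $q(\epsilon)$ and $q^{\rm na}(\epsilon)$ are $\Theta(\epsilon^{-1})$.*
3. *In Type III, $q^{\rm na}(\epsilon)=\Theta(\epsilon^{-1})$ and*
$$\Omega\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)\le q(\epsilon)\le\exp\left(O\big(\sqrt{\log(1/\epsilon)}\big)\right).$$
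4. *In Type IV, $q(\epsilon)=O(1)$ and $q^{\rm na}(\epsilon)=O(\epsilon^{-1})$.*

*The upper bounds hold for every $\gamma>0$ and are attained by LTM.*

**Decision trees:** A *tree* over $H$ is a binary tree whose internal nodes carry columns of $H$, called landmarks, and whose leaves carry real numbers. On row $a$, it branches on $H_{ab}$ at landmark $b$ and returns the value $\tau(a)$ of the leaf it reaches.

Suppose $H$ has VC dimension at most $d$ and all landmarks lie in a set $W$. By Sauer's lemma (Sauer, 1972), the rows have at most $(|W|+1)^d$ restrictions to $W$. Removing the branches that no row takes therefore leaves at most $(|W|+1)^d$ leaves. We always prune trees in this way.

Call a symmetric binary matrix of order $s$ *admissible* if its top eigenvalue is simple and at least $\gamma s/2$. The first lemma reduces the analysis of LTM to the existence of shallow trees for fully known templates. It is proved in Appendix A.

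**Lemma 3** *Suppose every admissible template of $\mathcal C$, with order $s$ and centrality $\psi$, has a tree $\tau$ of depth at most $m$, with at most $M$ leaves, such that $\|\tau-\psi\|_s\le\epsilon$. Then for a suitable $s=O(M\epsilon^{-4}\log(M/\epsilon))$ and all large $n$, LTM reads at most $mn+s^2$ entries and has error at most $7\epsilon$ with probability at least $2/3$.*

*The same holds for the non-adaptive variant if, with probability at least $9/10$, the landmarks of $\tau$ can be taken among $m$ independent uniform columns.*

The next two lemmas supply the trees. Lemma 4 is proved in Section 3 and Lemma 5 in Appendix B.

**Lemma 4** *Let $H$ be admissible with VC dimension at most $d$, and draw $2m$ independent uniform columns. There is a tree of depth at most $2m$, with landmarks among these columns, such that*

$$\mathbb E\|\tau-\psi\|_s^2\le(2/\gamma)^4\min\{1/m,\ 2d/m^2\}.$$

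**Lemma 5** *Let $H$ be admissible and contain neither $F_k$ nor $\bar I_k$. There is a tree of depth $\exp(O(\sqrt{\log(1/\epsilon)}))$, with $\epsilon^{-O(1)}$ leaves, such that $|\tau(a)-\psi(a)|\le\epsilon$ for all $a$. If $H$ does not contain $I_k$ either, depth $O(\log(1/\epsilon))$ suffices. The constants depend only on $k$ and $\gamma$.*

The rate in Lemma 5 comes from a balance. Without fans, the vertices within distance $\ell$ of those with relative degree at least $\theta$ are covered by roughly $k^\ell/\theta$ neighborhoods. Inside one neighborhood, a vertex can be located by binary search. All other vertices have centrality roughly $\theta^\ell$ or less. Minimizing $k^\ell/\theta$ subject to $\theta^\ell\le\epsilon$ gives the stated depth.

The last lemma collects the lower bounds. It is proved in Appendix C.

**Lemma 6** *There are absolute constants $\gamma_0,c>0$ such that the following holds for $\gamma\le\gamma_0$ and $\epsilon\le c$.*

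1. *In Type I, $q(\epsilon)\ge c\epsilon^{-2}$. In Type II, $q(\epsilon)\ge c\epsilon^{-1}$.*
2. *For the class of all graphs of VC dimension at most $d$, where $d\ge2$, $q(\epsilon)\ge c\min\{\sqrt d/\epsilon,\epsilon^{-2}\}$.*
3. *In Type III, $q^{\rm na}(\epsilon)\ge c\epsilon^{-1}$ and $q(\epsilon)\ge c\log(1/\epsilon)/\log\log(1/\epsilon)$. If the class also omits some path, then $q(\epsilon)\ge c\log(1/\epsilon)$.*

**Proof of Theorem 2** The lower bounds are in Lemma 6. By Lemma 4 and Markov's inequality, the non-adaptive hypothesis of Lemma 3 holds with depth $O(\epsilon^{-2})$ for every class. It holds with depth $O(\epsilon^{-1})$ when the VC dimension is bounded. In Type III, Lemmas 3 and 5 give the adaptive upper bound.

In Type IV, the centrality of an admissible template is supported on one connected component, because the top eigenvalue is simple. That component has $O(1)$ distinct columns. By (1), reading one column of each kind determines $\psi(a)$ exactly, so Lemma 3 applies with depth $O(1)$. Replacing $\epsilon$ by $\epsilon/7$ throughout finishes the proof. ■

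## 3. Landmark Tree Method with Variance Reduction

Estimating the sum in (1) from $m$ random terms gives variance of order $1/m$. To do better, we spend half of the queries on predicting the whole row and the other half on estimating the error of that prediction.

**Predicting a row:** We use the one-inclusion predictor of Haussler, Littlestone and Warmuth (1994). For every family of binary functions of VC dimension at most $d$, it is a deterministic rule with the following property. Given the values of any member at $m$ i.i.d. points, it predicts the value at a further independent point with error probability at most $2d/(m+1)$.

**Proof of Lemma 4** Let the columns be $b_1,\dots,b_{2m}$. Apply the predictor to the family of rows of $H$, and let $g_a(b)$ be its prediction of $H_{ab}$ from $H_{ab_1},\dots,H_{ab_m}$. The fraction $e_a$ of columns on which $g_a$ is wrong satisfies $\mathbb Ee_a\le\min\{1,2d/m\}$. Define

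$$\tau(a)=\frac1\rho\left[\frac1s\sum_bg_a(b)\psi(b)+\frac1m\sum_{t=m+1}^{2m}\big(H_{ab_t}-g_a(b_t)\big)\psi(b_t)\right].$$

This depends on $a$ only through the $2m$ sampled entries, so a tree computes it. Given $b_1,\dots,b_m$, its mean is $\psi(a)$ by (1), and its variance is at most $e_a/(\rho^4m)$ because $\psi\le1/\rho$. Take expectations, average over $a$, and use $\rho\ge\gamma/2$. ■

LTM never runs the predictor. The predictor only certifies that a good tree exists for the least-squares step to find.

**Theorem 7** *Let $d\ge2$. For every $n$, non-adaptive LTM estimates $\boldsymbol u_1$ to error $\epsilon$, with probability at least $2/3$, on every graph with gap $\gamma$ and VC dimension at most $d$, using*

$$O\big(n\sqrt d/\epsilon\big)+(d/\epsilon)^{O(d)}$$

*queries. For this class, if $\gamma\le\gamma_0$ and $\epsilon\le c$, both $q(\epsilon)$ and $q^{\rm na}(\epsilon)$ are $\Theta(\min\{\sqrt d/\epsilon,\epsilon^{-2}\})$. All constants depend only on $\gamma$.*

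**Proof** The matrix $A'$ has VC dimension at most $d$. We may therefore take $H=A'$ in Appendix A and skip Step 1, the only step that needs large $n$. Apply Lemma 4 with depth $m=O(\sqrt d/\epsilon)$ and $M=(m+1)^d$ to obtain the first claim. The second follows from the first, the general bound $O(\epsilon^{-2})$, and Lemma 6. ■

## 4. Results for Specific Graph Classes

**Type I:** Bipartite, split and co-bipartite graphs have Type I. So do the larger classes of triangle-free, chordal and claw-free graphs.

**Type II:** Interval graphs and unit disk graphs have bounded VC dimension (Bousquet et al., 2015). Intervals and points may be repeated, so every geometric configuration gives a template with ones on the diagonal. One long interval meeting $k$ disjoint short ones gives $F_k$. For unit disk graphs, place $2k$ equally spaced points on a circle so that only antipodal points are non-adjacent. This gives $\bar I_k$. Both classes have Type II.

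**Type III:** In a template of the unit interval graphs, the rows are windows of a fixed length and the columns are points on a line. If three points fit in one window, no window isolates the middle point, which excludes $F_3$. No window contains the outer two points without the middle one, which excludes $\bar I_3$. Long paths with ones on the diagonal are templates, so the class has Type III.

Threshold graphs, in which $i\sim j$ when $w_i+w_j>0$, also have Type III. Their templates omit $I_2$, and hence $F_2$ and $\bar I_2$. The connected template $(\mathbf 1[a+b>k])_{a,b\in[k]}$ has $k$ distinct rows.

Finally, let $\mathcal P$ consist of all blow-ups of paths, and $\mathcal T$ of all blow-ups of trees of maximum degree three, both with zero diagonal. In these graphs the ones of any row lie in at most three distinct column vectors. This excludes $F_5$ and $\bar I_5$. Long paths are templates, so both classes have Type III.

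**Theorem 8** *For $\gamma\le\gamma_0$,*

$$q(\epsilon)=\begin{cases}\Theta\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)&\text{for }\mathcal P,\\ \Theta\big(\log(1/\epsilon)\big)&\text{for threshold graphs},\\ \exp\big(\Theta(\sqrt{\log(1/\epsilon)})\big)&\text{for }\mathcal T.\end{cases}$$

The proof is in Appendix D. All three classes have $q^{\rm na}(\epsilon)=\Theta(1/\epsilon)$ by Theorem 2.

## 5. Related Work

The closest results concern arbitrary matrices with bounded entries. Bhattacharjee et al. (2026) and Menand and Waingarten (2026) lift an eigenvector of a random principal submatrix to the whole matrix, using $\tilde O(\epsilon^{-2})$ non-adaptive queries per coordinate. They prove $\Omega(n\epsilon^{-2})$ lower bounds for residual error and Rayleigh-quotient error respectively. For positive semidefinite matrices, $\tilde O(1/\epsilon)$ columns suffice (Swartworth and Woodruff, 2025; Bhattacharjee et al., 2026). Unlike ours, these guarantees need no gap. LTM begins with the same submatrix, but replaces the linear lift by a learned decision tree, which is what lets it go below $\epsilon^{-2}$. Our reduction of a lower bound to a single vertex is a direct-sum argument of the kind used by Menand and Waingarten.

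For graphs of bounded VC dimension, it is well known that the rows cluster into polynomially many groups of nearly equal rows (Alon et al., 2007; Lovász and Szegedy, 2010). Combined with Lemma 3, the underlying net argument already gives $O(\epsilon^{-1}\log(1/\epsilon))$ queries per vertex for fixed $d$. Lemma 4 removes the logarithm and gives the optimal dependence on $d$. Anand et al. (2025) use bounded VC dimension to speed up exact matrix-vector products after reading the whole matrix. Learning a control variate, as in Lemma 4, is an established Monte Carlo technique (Tracey and Wolpert, 2016; Leluc et al., 2023).

In active learning, the *star number* of Hanneke and Yang (2015) determines when adaptive labels give exponential savings. It is bounded exactly when large copies of $I_k$ and $\bar I_k$ are absent. The binary search in Appendix B is a standard splitting argument from this area (Hegedűs, 1995). The criterion for eigenvectors is different. The classes $\mathcal P$ and $\mathcal T$ and the unit interval graphs have unbounded star number, yet adaptivity helps on them, because centrality decays away from vertices of high degree. This decay is why fans replace identity matrices in Theorem 2, and it produces both extreme rates of Type III.

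## 6. Discussion and Conclusion

We determined the polynomial order of the query complexity of eigenvector centrality on every hereditary class. The adaptive exponent of $1/\epsilon$ is always $2$, $1$ or $0$. Outside Type IV, adaptivity changes the order of the cost exactly when the templates omit a fan and a co-matching.

The classification fixes $\gamma$ and lets $n\to\infty$ before $\epsilon\to0$. The value of $n$ needed in Lemma 3 can be very large, although the upper bound of Theorem 7 holds for every $n$. The search for a tree takes time independent of $n$, but we have not made it efficient, and we report no experiments.

Three questions remain open. We have not determined which rates occur between the two ends of Type III, or the exact non-adaptive rates in Type IV. It would also be useful to extend the classification to sparse graphs, where $\gamma$ tends to zero with $n$.

## Appendix A. Proof of Lemma 3

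Let $\phi=\sqrt n\,\boldsymbol u_1$, $\rho=\lambda_1(A)/n\ge\gamma$ and $\phi'(a)=\phi(v_a)$. Take $s=\lceil C_\gamma M\epsilon^{-4}\log(M/\epsilon)\rceil$ with $C_\gamma$ large.

**Step 1: The sample is a template.** We claim that, with probability $1-o(1)$ as $n\to\infty$, uniformly over $\mathcal C$, the matrix $A'$ agrees off the diagonal with a template $H$.

Let $F$ be a graph on $[s]$ that no choice of diagonal turns into a template. By heredity there is a $t$ such that, for each of the $2^s$ diagonals, the blow-up with $t$ copies of every index is not in $\mathcal C$. Let $E_F\subseteq[n]^s$ be the set of tuples of distinct vertices that induce $F$ in the given order.

Suppose $E_F$ contains a product $V_1\times\dots\times V_s$ with $|V_a|=4^t$. The sets $V_a$ are disjoint, and by Ramsey's theorem each contains a clique or an independent set of size $t$. These subsets induce one of the excluded blow-ups, a contradiction.

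A theorem of Erdős (1964) states that, for fixed $s$ and a fixed side length, a subset of $[n]^s$ containing no such product has size $o(n^s)$. Sum over the finitely many $F$, and note that the $v_a$ are distinct with probability $1-o(1)$. This proves the claim.

**Step 2: The sample has the right centrality.** We claim that the following holds with probability at least $0.9$. Every symmetric binary $H$ that agrees with $A'$ off the diagonal, including $A'$ itself, is admissible, and its centrality satisfies $\|\psi-\phi'\|_s\le\epsilon$.

Put $R=A-\rho\phi\phi^\top$ and $R'=(R_{v_av_b})$. By (1), $|R_{ij}|\le1/\gamma$. The eigenvalues of $R/n$ lie in $[-1,\rho-\gamma]$, and their squares sum to at most $1$. Expanding the trace and separating the tuples with a repeated index gives, for $k\ge2$,

$$\mathbb E\operatorname{tr}(R'/s)^k=\operatorname{tr}(R/n)^k+O(k^2\gamma^{-k}/s).$$

Let $\pi(t)=t^2(1+t)^{2L}\ge0$. Once $s$ is large in terms of $L$ and $\gamma$, it follows that $\mathbb E\operatorname{tr}\pi(R'/s)\le2(1+\rho-\gamma)^{2L}$. If $\lambda_1(R'/s)\ge\rho-\gamma/2$, this trace is at least $(\gamma/2)^2(1+\rho-\gamma/2)^{2L}$. By Markov's inequality that event has probability at most $8\gamma^{-2}(1-\gamma/4)^{2L}$, which is below $0.05$ for a suitable $L=L(\gamma)$.

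Outside that event, we use that $A'-R'$ has rank one and $\|H-A'\|\le1$. Weyl's inequalities give

$$\lambda_2(H/s)\le\rho-\gamma/2+1/s\le\rho-\gamma/4.$$

Given $v_a$, the terms $A_{v_av_b}\phi(v_b)$ with $b\ne a$ are independent, lie in $[0,1/\gamma]$, and have mean $\rho\phi(v_a)$. The terms $\phi(v_a)^2$ are independent and bounded, with mean $1$. So with probability at least $0.95$,

$$\|H\phi'/s-\rho\phi'\|_s=O(s^{-1/2}),\qquad\|\phi'\|_s=1+O(s^{-1/2}).$$

Then $H/s$ has an eigenvalue within $O(s^{-1/2})$ of $\rho$. It must be the top eigenvalue, and it is simple, so $H$ is admissible. The component of $\phi'$ orthogonal to $\psi$ has norm at most $4/\gamma$ times the residual above. Since both vectors are nonnegative, $\|\psi-\phi'\|_s=O(s^{-1/2})\le\epsilon$.

**Step 3: Trees generalize.** We claim that, with probability at least $0.99$, every candidate tree satisfies

$$\|\tau-\phi\|_n^2\le\|\tau-\phi'\|_s^2+\epsilon^2, \tag{2}$$

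where $\tau$ is run on $A$ on the left and on $A'$ on the right. This is a sample compression argument (Littlestone and Warmuth, 1986).

There are at most $(4s|\Gamma|)^M$ candidates, viewed as trees labelled by indices in $[s]$. Fix one, and condition on $v_b$ for its fewer than $M$ landmarks $b$. For the other indices $a$, the losses $(\tau(v_a)-\phi(v_a))^2$ are independent, lie in $[0,4/\gamma^2]$, and have mean $\|\tau-\phi\|_n^2$.

By Hoeffding's inequality, their average falls more than $\epsilon^2/2$ below this mean with probability at most $\exp(-(s-M)\gamma^4\epsilon^4/32)$. Including the landmarks changes the average by at most $4M/(\gamma^2s)\le\epsilon^2/2$. A union bound proves (2).

**Step 4: Conclusion.** Let $\tau$ be the tree that the hypothesis provides for $H$. Clip its leaf values to $[0,2/\gamma]$ and round them down to $\Gamma$. Its distance from $\psi$ is then at most $2\epsilon$.

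Running it on $A'$ instead of $H$ changes only the rows that are its own landmarks, which adds at most $(2/\gamma)\sqrt{M/s}\le\epsilon$. Step 2 gives $\|\psi-\psi'\|_s\le2\epsilon$. Thus some candidate is within $5\epsilon$ of $\psi'$, and so is the minimizer $\hat\tau$. Hence $\|\hat\tau-\phi'\|_s\le6\epsilon$, and (2) gives

$$\|\boldsymbol x-\boldsymbol u_1\|=\|\hat\tau-\phi\|_n\le7\epsilon.$$

In the non-adaptive variant the allowed landmarks are independent of $H$, so $\tau$ is available with probability at least $0.9$. The total failure probability is at most $0.21+o(1)<1/3$. ■

## Appendix B. Proof of Lemma 5

We may assume $k\ge2$. Write $N(a)=\{b:H_{ab}=1\}$ and $N(Z)=\bigcup_{a\in Z}N(a)$. Since $H$ omits $F_k$, its VC dimension is less than $k$.

We use the net theorem of Haussler and Welzl (1987). For a family of subsets of $[s]$ of bounded VC dimension, some set of $O(\theta^{-1}\log(2/\theta))$ points meets every member of size at least $\theta s$. It applies to the sets $N(a)$. It also applies to their pairwise symmetric differences, whose VC dimension is bounded by Sauer's lemma.

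**Step 1: Neighborhoods spread slowly.** Fix $z$, and take an inclusion-minimal $Y\subseteq N(z)$ with $N(Y)=N(N(z))$. By minimality, each $y\in Y$ has a neighbor $x_y\notin N(Y\setminus\{y\})$. The rows $z$ and $(x_y)_{y\in Y}$, restricted to the columns $Y$, form $F_{|Y|}$. Hence $|Y|<k$. Consequently, for every set $Z$ there is a set $Z^+$ with $|Z^+|\le k|Z|$ and $N(N(Z))\subseteq N(Z^+)$.

**Step 2: Few neighborhoods cover the central indices.** Put

$$\ell=\Big\lceil\sqrt{\ln(1/(\rho\epsilon))}\Big\rceil,\qquad\theta=\rho e^{-\ell}.$$

Call $a$ *heavy* if $|N(a)|\ge\theta s$. By the net theorem and the symmetry of $H$, all heavy indices lie in $N(Z_0)$ for some $Z_0$ of size $O(\ell e^\ell)$. Let $Z_{t+1}=Z_t^+$. By induction, an index at distance $t$ from the set of heavy indices lies in $N(Z_t)$. The set $Z=Z_0\cup\dots\cup Z_{\ell-1}$ has size at most $k^\ell|Z_0|=e^{O(\ell)}$.

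We claim that an index at distance at least $t$ from the heavy set has $\psi\le\rho^{-1}e^{-\ell t}$. For $t=0$ this is (1). An index at distance at least $t+1$ is not heavy, and all its neighbors are at distance at least $t$. So (1) gains a factor $\theta/\rho=e^{-\ell}$, which proves the claim. In particular,

$$\psi(a)\le\rho^{-1}e^{-\ell^2}\le\epsilon\qquad\text{for all }a\notin N(Z).$$

**Step 3: Binary search inside a neighborhood.** Let $W$ be a set of $O(\epsilon^{-1}\log(1/\epsilon))$ columns meeting every set $N(a)\triangle N(a')$ of size at least $\rho^2\epsilon s$. By (1), rows that agree on $W$ have centralities within $\epsilon$ of each other.

Fix $z$. The rows indexed by $N(z)$ do not contain $I_k$, since together with column $z$ they would give the transpose of $F_k$, and $H$ is symmetric. They do not contain $\bar I_k$ either.

Let $\mathcal F$ be any set of at least two distinct restrictions of these rows to $W$. Let $f^*$ be their coordinatewise majority, and put $D_b=\{f\in\mathcal F:f_b\ne f^*_b\}$. The sets $D_b$ have size at most $|\mathcal F|/2$ and cover $\mathcal F\setminus\{f^*\}$. Take a minimal subcover, and choose in each of its sets an element that lies in no other set of the subcover.

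The columns of the subcover with $f^*_b=0$, together with their chosen elements, form an identity matrix. Those with $f^*_b=1$ form a co-matching. So the subcover has at most $2k-2$ sets, and some $b$ has

$$|D_b|\ge\frac{|\mathcal F|-1}{2k-2}\ge\frac{|\mathcal F|}{4k}.$$

Either answer to a query in column $b$ therefore removes at least a $1/(4k)$ fraction of $\mathcal F$. Initially $|\mathcal F|\le(|W|+1)^k$, so $O(\log(1/\epsilon))$ adaptive queries identify the restriction to $W$ of any row indexed by $N(z)$.

**The tree:** On row $a$, query the columns of $Z$ until a one appears. If none does, return $0$. If $H_{az}=1$, run Step 3 in $N(z)$ and return the centrality of any row with the identified restriction. The error is at most $\epsilon$ and the depth is at most $|Z|+O(\log(1/\epsilon))$. After pruning there are at most $(|Z|+|W|+1)^k=\epsilon^{-O(1)}$ leaves.

If $H$ omits $I_k$, Step 3 applies to all rows at once and $Z$ is not needed. ■

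## Appendix C. Proof of Lemma 6

In this appendix and the next, $c$ denotes a positive absolute constant that may change from line to line.

### C.1. Weighted templates

A *weighted template* is a template $H$ with a positive probability vector $\mu$ on its indices. It defines the self-adjoint operator $(Tf)(a)=\sum_bH_{ab}\mu_bf(b)$ on $L^2(\mu)$. When $\mathrm{gap}(T)>0$, let $\rho\le1$ be the top eigenvalue and $\phi\ge0$ the unit top eigenfunction. The eigenvalue equation gives

$$\phi(a)\ge\mu_b\,\phi(b)\qquad\text{whenever }H_{ab}=1. \tag{3}$$

Suppose a symmetric binary matrix $H_0$ differs from $H$ on a set of $\mu\otimes\mu$-measure $\delta$. Its operator satisfies $\|T-T_0\|\le\sqrt\delta$, by the Hilbert–Schmidt bound. If $\mathrm{gap}(T_0)\ge g\ge4\sqrt\delta$, then Weyl's inequality and the theorem of Davis and Kahan (1970) give

$$\mathrm{gap}(T)\ge g/2,\qquad\|\phi-\phi_0\|_{L^2(\mu)}\le2\sqrt\delta/g. \tag{4}$$

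Every use of (4) below is valid with one absolute constant $g$. We set $\gamma_0=g/3$.

Call $(H,\mu)$ *anchored* at an index $z$ and a set $X\not\ni z$ if the following hold:

- $\mu_z=\mu(X)\ge1/3$;
- $H_{zx}=1$ for all $x\in X$, and $H$ is constant on $X\times X$;
- the ones of $H$ outside $(X\cup\{z\})^2$ have measure at most $\delta_0$, where $\delta_0\le1/5$ is a small absolute constant.

Deleting those ones leaves an operator whose nonzero eigenvalues are $\mu_z$ times those of a symmetric binary $2\times2$ matrix with off-diagonal entry $1$. This operator has gap at least $1/3$ and $\phi_0(z)\ge c$. By (4) and (3), an anchored template therefore satisfies

$$\mathrm{gap}(T)>\gamma_0,\qquad\rho\ge1/3,\qquad\phi\ge c\ \text{ on }X\cup\{z\}. \tag{5}$$

**Proposition 9** *Let $(H,\mu)$ be a weighted template of $\mathcal C$ with $\mathrm{gap}(T)>\gamma$.*

1. *Let $0<p\le1/2$. Suppose every tree of depth at most $m$ over $H$ has $\mu\{a:|\tau(a)-\phi(a)|\ge\eta\}\ge p$. Then $q(\epsilon)\ge c_pm$ for $\epsilon\le\eta\sqrt p/8$, where $c_p>0$ depends only on $p$.*
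2. *Suppose rows $x,x'$ each have weight at least $1/5$, differ only in column $y$, and satisfy $|\phi(x)-\phi(x')|\ge2\eta$. Then $q^{\rm na}(\epsilon)\ge c/\mu_y$ for $\epsilon\le\eta/30$.*

**Proof** In part 2, put $p=1/10$ and $m=1/(2\mu_y)$. Take an algorithm with budget $B$. Run it $O(\log(1/p))$ times, and return an output that is within $2\epsilon$ of a majority of the outputs. The new algorithm has budget $B'=O(B\log(1/p))$, and its error is at most $3\epsilon$ with probability at least $1-p/8$. It is non-adaptive if the original is.

Run it on $H[\xi]$, where $\xi_1,\dots,\xi_n$ are independent with law $\mu$. The matrix $(H_{\xi_i\xi_j})/n$ differs from $A/n$ by at most $1/n$ in norm. Its nonzero eigenvalues and their eigenvectors are given by $T$ with $\mu$ replaced by the empirical law of $\xi$. So with probability $1-o(1)$, the graph has gap $\gamma$ and $\|\sqrt n\,\boldsymbol u_1-\phi\circ\xi\|_n\le\epsilon$.

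Let $\hat\phi$ be $\sqrt n$ times the output, and call vertex $i$ *wrong* if $|\hat\phi(i)-\phi(\xi_i)|\ge\eta$. For large $n$, with probability at least $1-p/4$ we have $\|\hat\phi-\phi\circ\xi\|_n\le4\epsilon$. On this event the fraction of wrong vertices is at most $16\epsilon^2/\eta^2\le p/4$. The expected fraction of wrong vertices is therefore at most $p/2$.

Let $Q_i$ be the number of queries involving $i$. We claim that

$$\Pr(i\text{ is wrong})+\Pr(Q_i>m)\ge p. \tag{6}$$

For part 1, fix the algorithm's coins and all $\xi_j$ with $j\ne i$. A query $(i,j)$ now reads column $\xi_j$ of row $\xi_i$, and all other answers are fixed. Thus $\hat\phi(i)$ is computed by a tree over $H$. Cutting this tree at depth $m$ and applying the hypothesis gives (6).

For part 2, fix the coins, which fixes the queries. If $Q_i\le m$, then with probability at least $1/2$ no vertex $j$ queried together with $i$ has $\xi_j=y$. In that case the output is the same for $\xi_i=x$ and $\xi_i=x'$, and it is wrong for at least one of them. So $i$ is wrong with probability at least $1/10$, which gives (6).

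At most $2B'/m$ vertices have $Q_i>m$. Averaging (6) over $i$ yields $p/2+2B'/(mn)\ge p$, that is, $B'\ge pmn/4$. ■

### C.2. Polynomial rates

Let $K$ be even. A *$(d,K)$-selector* is a symmetric binary matrix indexed by the disjoint union of $\{z\}$, $X=[K]^d$ and $Y=[d]\times[K]$, with the following properties:

- $H_{zy}=1$ for all $y\in Y$, and $H_{zx}$ does not depend on $x\in X$.
- Either $H_{x,(t,v)}=\mathbf 1[x_t=v]$ throughout, or $H_{x,(t,v)}=\mathbf 1[x_t\ne v]$ throughout.
- On each of $X\times X$ and $Y\times Y$, the matrix is constant on the diagonal and constant off it. If $d>1$, the two constants on $X\times X$ agree.

**Proposition 10** *There is an even absolute constant $K_0$ with the following property. If a $(d,K)$-selector with $K\ge K_0$ is a template of $\mathcal C$ and $\gamma\le\gamma_0$, then $q(\epsilon)\ge cdK$ for $\epsilon\le c/(K\sqrt d)$.*

**Proof** Give $z$ weight $2/5$, and spread weight $1/5$ uniformly over $X$. Give $(t,v)$ weight $2w$ if $v\le K/2$ and weight $w$ otherwise, where $w=4/(15dK)$. Then $\mu(Y)=2/5$. Testing $T$ on the indicator of $Y\cup\{z\}$ shows that $\rho\ge2/5$.

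*The gap.* Replace each block of the partition $\{z\},X,Y$ by its most frequent value. This changes a set of measure $O(1/K)$ and gives one of finitely many weighted $3\times3$ patterns, in which $z$ is joined to $Y$.

If $X$ is joined to $z$ or to $Y$, the pattern is connected. Otherwise the component $Y\cup\{z\}$ has top eigenvalue at least $2/5$, and $X$ has top eigenvalue at most $1/5$. In both cases the Perron–Frobenius theorem gives $\mathrm{gap}(T_0)\ge c$, and $\phi_0$ equals a constant $\kappa\ge c$ on $Y$. So (4) applies when $K\ge K_0$.

*The eigenfunction.* Both $H$ and $\mu$ are preserved by permuting the $d$ coordinates, and by permuting values within either half of $[K]$ in one coordinate. Hence $\phi$ takes one value $\phi_+$ on the indices of $Y$ of weight $2w$, and one value $\phi_-$ on the rest of $Y$. Both sets have measure at least $2/15$, so (4) gives $\phi_\pm=\kappa+O(K^{-1/2})$. In particular $2\phi_+-\phi_-\ge c$.

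Let $h(x)=|\{t:x_t\le K/2\}|$, and let $\sigma\in\{-1,0,1\}$ be the diagonal value minus the off-diagonal value on $X\times X$. The eigenvalue equation at $x\in X$ reads

$$(\rho-\sigma\mu_x)\,\phi(x)=\text{const}\pm w(2\phi_+-\phi_-)\,h(x).$$

The factor on the left does not depend on $x$ and lies in $[1/5,6/5]$. So $\phi=\alpha+\beta h$ on $X$, with $|\beta|\ge c/(dK)$.

*Shallow trees fail.* Run a tree of depth at most $m=dK/32$ on a uniform $x\in X$. Every informative query asks whether $x_t=v$ for some $t$ and $v$. The coordinates of $x$ therefore remain independent at every node.

Call a coordinate *open* while it has received fewer than $K/4$ queries, all answered no. A query to an open coordinate is answered yes with probability at most $4/(3K)$. So the expected number of coordinates that cease to be open is at most $4m/K+4m/(3K)=d/6$. With probability at least $2/3$, more than $d/2$ coordinates are open at the leaf.

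At such a leaf, $h(x)$ is a sum of independent Bernoulli variables, and the open ones have means in $[1/3,2/3]$. Its variance $V$ is thus at least $\max\{2/9,d/9\}$. For any real $r$, the variable $U=h(x)-r$ satisfies

$$\mathbb EU^4\le8\big(3V^2+V+(\mathbb EU)^4\big)\le60\,(\mathbb EU^2)^2.$$

The Paley–Zygmund inequality gives $\Pr(|U|\ge\sqrt{d/18})\ge1/240$. Proposition 9 now applies with $p=1/1800$ and $\eta=|\beta|\sqrt{d/18}\ge c/(K\sqrt d)$. ■

**Type I:** The class contains all bipartite, all co-bipartite or all split graphs. So for suitable constant values on $(X\cup\{z\})^2$ and on $Y^2$, it has a $(d,K)$-selector as a template for all $d$ and $K$. Take $K=K_0$ and $d=\lfloor(c/(K_0\epsilon))^2\rfloor$.

**Type II:** The matrix $\bar I_{k+1}$ contains $\bar I_k$ together with an all-ones row. So for every $k$, some template has rows $z,x_1,\dots,x_k$ and columns $y_1,\dots,y_k$ such that $H_{zy_j}=1$ and $(H_{x_iy_j})$ is $I_k$ or $\bar I_k$. Duplicate indices to make these $2k+1$ indices distinct.

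Color each $i$ by $(H_{x_ix_i},H_{y_iy_i},H_{zx_i})$, and each pair $\{i,j\}$ by $(H_{x_ix_j},H_{y_iy_j})$. For large $k$, Ramsey's theorem gives $K$ values of $i$ on which both colorings are constant. The corresponding indices and $z$ form a $(1,K)$-selector. Take $K$ to be the largest even integer at most $c/\epsilon$.

**VC dimension at most $d$:** Consider the $(d',K)$-selector that is bipartite with sides $X\cup\{z\}$ and $Y$, and has $H_{x,(t,v)}=\mathbf 1[x_t=v]$. A shattered set of $r\ge2$ columns has a common neighbor, so it lies on one side.

If it lies in $Y$, a row with exactly $r-1$ ones in it belongs to $X$, so $r-1\le d'$. Otherwise it contains some $x\in X$, which needs $2^{r-1}$ neighbors, so $2^{r-1}\le d'$. Thus the selector and its blow-ups have VC dimension at most $d'+1$.

Take $d'=\min\{d-1,\lfloor(c/(K_0\epsilon))^2\rfloor\}$, and let $K$ be the largest even integer at most $c/(\epsilon\sqrt{d'})$. Proposition 10 gives $q(\epsilon)\ge c\sqrt{d'}/\epsilon$. This proves parts 1 and 2 of Lemma 6.

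### C.3. Type III

**Proposition 11** *A class of Type III has at least one of the following properties.*

*(a) For every $K$, some template agrees off the diagonal with a path on $K$ vertices.*

*(b) For every $K$, there is a template on $\{z\}\cup X\cup Y$, with $X=\{x_1,\dots,x_K\}$ and $Y=\{y_1,\dots,y_K\}$, such that $H_{zx_i}=1$, $H$ is constant on $X\times X$, and $H_{x_iy_j}=\mathbf 1[j\le i]$.*

**Proof** In a connected template, keep one index from each group of equal rows. The result is connected and has distinct rows, and by assumption such templates have unbounded order. If their degrees are bounded, their diameters are unbounded, and shortest paths give (a).

Otherwise, some index $z$ has arbitrarily many neighbors with distinct rows. By Ramsey's theorem, there is an arbitrarily large set $X_0$ of them on which $H$ is constant on the diagonal and constant off it. The two constants agree, because otherwise $H$ would contain $F_k$ or $\bar I_k$. As in Appendix B, the rows indexed by $X_0\subseteq N(z)$ contain neither $I_k$ nor $\bar I_k$.

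Ding et al. (1996) proved that, for every $K$, a binary matrix with sufficiently many distinct rows contains $I_K$, $\bar I_K$ or $(\mathbf 1[j\le i])_{i,j\le K}$. For $K\ge k$, only the last is possible for the rows in $X_0$. Duplicating indices where needed gives (b). ■

We use the following weighting twice. Suppose a template on $\{z\}\cup X\cup Y$ has $H_{zx}=1$ for $x\in X$ and is constant on $X\times X$. For $\delta\le\delta_0/2$, put $\mu_z=\mu(X)=(1-\delta)/2$ and $\mu(Y)=\delta$, uniformly within $X$ and within $Y$. This template is anchored. If rows $x,x'\in X$ differ only in column $y$, and $H_{xy}=1$, then (3) and (5) give

$$\phi(x)-\phi(x')=\mu_y\phi(y)/\rho\ge\mu_y\mu_x\phi(x)\ge c\,\mu_x\mu_y. \tag{7}$$

**Non-adaptive bound:** We find such a template with $X=\{x,x'\}$, $Y=\{y\}$ and $H_{xy}\ne H_{x'y}$. In case (b), use $x_1,x_2,y_2$ and $z$.

In case (a), use a path on five indices. If two consecutive indices have diagonal entry $1$, take them as $X$, and let $z$ be a duplicate of one of them. Otherwise, some two indices at distance two both have diagonal entry $0$. Indeed, take the neighbors of an interior index with diagonal entry $1$, or the second and fourth indices if there is none. Let $X$ be this pair and $z$ the index between them. In both situations, let $y$ be an index next to the chosen segment of the path.

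By (7), $|\phi(x)-\phi(x')|\ge c\delta$. Part 2 of Proposition 9, with $\delta$ a large constant times $\epsilon$, gives $q^{\rm na}(\epsilon)\ge c/\epsilon$.

**Adaptive bound in case (b):** Take $\delta=\delta_0/2$. Rows $x_{i-1}$ and $x_i$ differ only in column $y_i$, so (7) gives $\phi(x_i)-\phi(x_{i-1})\ge c/K^2$. A tree of depth at most $\log_2K-1$ has at most $K/2$ leaves. It therefore errs by at least $c/(2K^2)$ on at least half of $X$. Proposition 9 gives $q(\epsilon)\ge c\log(1/\epsilon)$. If the class omits some path, then (a) fails, so this case applies.

**Adaptive bound in case (a):** Take a path with indices $-1,0,1,\dots,K$. Give $-1$ and $0$ weight $1/3$, and give the others weight $w=1/(3K)$. For large $K$ the template is anchored at $z=-1$ and $X=\{0\}$. By (3) and (5), $\phi(t)\ge cw^K$ for $1\le t\le K$.

We show by downward induction that $\phi(t+1)\le\phi(t)/2$ for $1\le t\le K$, where $\phi(K+1)=0$. For $t<K$, the eigenvalue equation and the induction hypothesis give

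$$\tfrac13\phi(t+1)\le w\big(\phi(t)+\phi(t+1)+\phi(t+2)\big)\le w\big(\phi(t)+2\phi(t+1)\big).$$

Thus $(K-2)\phi(t+1)\le\phi(t)$, as required. The values $\phi(1),\dots,\phi(K)$ are therefore pairwise at least $cw^K$ apart.

Each column has at most three ones. So a tree of depth at most $K/12$ sends at least $3K/4$ of these $K$ indices to the leaf reached by all-zero answers. It errs by at least $cw^K/2$ on all but one of them. Proposition 9 with $p=1/6$ gives $q(\epsilon)\ge cK$ for $\epsilon\le c(3K)^{-K}$. Taking $K$ of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ completes the proof of Lemma 6. ■

## Appendix D. Proof of Theorem 8

**Threshold graphs:** The templates omit $I_2$, so Lemmas 3 and 5 give the upper bound. The class omits the path on four vertices, so Lemma 6 gives the lower bound.

**Upper bound for $\mathcal P$:** The class has no triangles, so each template has zero diagonal and is itself a blow-up of a path. Take an admissible template. Let $w_t$ be the fraction of its indices in the $t$th part, and let $\psi_t$ be their common centrality, with $\psi_t=0$ for empty parts. Put $e_t=w_{t-1}+w_{t+1}$. Then

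$$\sum_te_t\le2,\qquad\psi_t\le(e_t/\rho)\max\{\psi_{t-1},\psi_{t+1}\}.$$

Start from a part with $\psi_t\ge\rho\epsilon$. While $e_t<\rho$, move to the neighboring part of larger centrality. The centrality strictly increases, so no part is repeated. The walk stops after some number $\ell$ of steps, at one of the at most $2/\rho$ parts with $e_t\ge\rho$. If $\ell\ge1$, multiplying the inequalities along the walk and using the AM–GM inequality gives

$$\rho\epsilon\le\rho^{-1}\big(2/(\rho\ell)\big)^\ell.$$

Hence $\ell=O(\log(1/\epsilon)/\log\log(1/\epsilon))$, and the number of parts with $\psi_t\ge\rho\epsilon$ obeys the same bound. Query one column from each of these parts, and evaluate the sum in (1) over them alone. The error is at most $\epsilon$. Lemma 3 gives the upper bound, and Theorem 2 gives the matching lower bound.

**Lower bound for $\mathcal T$:** Take a complete binary tree of depth $D$, with root $r$ and $K=2^D$ leaves. Attach an index $z$ to $r$, and attach a pendant index $x_y$ to each leaf $y$. Give $z$ and $r$ weight $1/3$. Give one leaf in each pair of siblings weight $2w$, and give every other index weight $w$. Normalization forces $1/(11K)\le w\le1/K$.

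The edges other than $zr$ have measure $O(1/K)$. So for large $D$ the template is anchored at $z$ and $\{r\}$.

Let $a$ be the parent of a leaf $y$. By (3) and (5), $\phi(a)\ge cw^{D-1}$. The equations $\rho\phi(x_y)=\mu_y\phi(y)$ and $\rho\phi(y)=w\phi(a)+w\phi(x_y)$ give

$$\phi(x_y)=\frac{\mu_y\,w\,\phi(a)}{\rho^2-w\mu_y}.$$

Doubling $\mu_y$ at least doubles this value. Thus the pendants of two sibling leaves have centralities that differ by at least $w^2\phi(a)\ge cw^{D+1}$.

Each column has a one in at most one pendant row. A decision tree of depth at most $K/4$ therefore sends both pendants of at least $K/4$ sibling pairs along the all-zero branch. It errs by at least $cw^{D+1}/2$ on one pendant from each such pair, and these pendants have total weight at least $1/44$.

Proposition 9 gives $q(\epsilon)\ge c2^D$ whenever $\epsilon\le2^{-CD^2}$, for an absolute constant $C$. Hence $q(\epsilon)\ge\exp(\Omega(\sqrt{\log(1/\epsilon)}))$, and Theorem 2 gives the matching upper bound. ■
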